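\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\MT}{M_\mathrm{T}}
\newcommand{\vs}{v_\star}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\Kb}{\bar K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tex}{t_\mathrm{ex}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{On the Finite-Size Performance of Mismatched MIMO Data Detection at Critical Points of State Evolution}
\author{Claude}
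\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State evolution (SE) describes the mismatched message-passing detector M-LAMA for a fixed number of iterations in an infinitely large MIMO system. We develop an SE for i.i.d.\ Gaussian channels with a large but finite number $m$ of receive antennas. It places no upper limit on the number of iterations and remains valid at critical fixed points, where the SE map has slope one. We assume a smooth, bounded posterior mean function and Bolthausen's condition at the fixed point. After $O(\log^2m)$ iterations, and for as long as it stays near that point, the detector obeys a scalar recursion up to an error smaller than every power of $m$. This recursion is SE plus a random Lipschitz correction, whose value at the fixed point is asymptotically Gaussian with an explicit variance. We deduce limit laws at critical points of every finite order. At the critical noise level of a nondegenerate minimum recovery threshold, the symbol-error rate fluctuates on the scale $m^{-1/6}$ and has a bimodal limit law, although the SE fixed point is unique.
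\end{abstract}

\section{Introduction}
A multiple-input multiple-output (MIMO) receiver with $m$ antennas observes $\vv y=\vv H\vv s_0+\vv n$. It knows the channel $\vv H\in\CC^{m\times\MT}$ and has to recover the $\MT$ symbols in $\vv s_0$, which belong to a finite constellation $\mathcal O$. The LAMA algorithm \cite{JGMS} does so by approximate message passing (AMP) \cite{DMM}. To simplify its arithmetic, Jeon, Maleki, and Studer \cite{JMS16,JMS20} replaced the true prior by a mismatched one and added a tuning stage. Their main theorem \cite[Thm.~1]{JMS16} states that the resulting detector, M-LAMA, is described by a scalar state evolution (SE) when $m\to\infty$ with the number of iterations fixed.

The design rules in \cite{JMS16} come from the fixed points of SE. In particular, the minimum recovery threshold (MRT) is the system ratio up to which the fixed point is unique at every noise level. At this threshold, the SE map has slope one for a critical noise level. Convergence is then slow and finite-size errors accumulate, so a theorem for a fixed number of iterations does not say where a finite system ends up.

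\subsection{Contributions}
We prove a finite-size SE for the unmodified M-LAMA iteration, including its data-dependent tuning (Theorem~\ref{thm:main}). It holds for arbitrarily many iterations near a fixed point with slope in $(-1,1]$, and it identifies the random correction of order $m^{-1/2}$ to SE. At a critical point of order $k\geq2$ that SE approaches from above, we show that the decoupled noise variance moves on the scale $m^{-1/(2k)}$ over $m^{(k-1)/(2k)}$ iterations, and we determine its limiting trajectory (Theorem~\ref{thm:crit}). A nondegenerate MRT is the case $k=3$ (Corollary~\ref{cor:mrt}).

These results need more than the Lipschitz condition of \cite{JMS16}. The posterior mean function must be smooth and bounded, and the fixed point must satisfy Bolthausen's condition $\rho<1$ of Definition~\ref{def:rho}. We show that mismatch can enforce this condition at critical points, also under optimal tuning (Lemma~\ref{lem:ex}). We do not cover the matched detector at its critical points, where $\rho=1$, nor the linear and clipping detectors of \cite{JMS16}.

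\subsection{Relevant prior art}
SE for a fixed number of iterations is due to Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}. Finite-size bounds reach $o(\log m/\log\log m)$ iterations in \cite{RV} and $o(\log m)$ iterations in \cite{Reeves}. The closest long-horizon results are those of Li and Wei \cite{LW}, who reach $m/\log^4m$ iterations for sparse and robust regression with error $(t\log^2m/m)^{1/3}$, and of Chen, Shen, and Xu \cite{CSX}, who reach about $m^{1/3}$ iterations for phase retrieval away from its thresholds. These bounds do not resolve the $m^{-1/2}$ term that decides the outcome at a critical point. Panahi \cite{Panahi} studies fluctuation corrections to mean-field training dynamics. Finite-size results for other MIMO detectors concern exact recovery \cite{HL,Pap}.

Two of our conclusions have known analogues. The case $k=2$ parallels the finite-length scaling law for LDPC codes \cite{AMRU}. A limit law of the type that we find for $k=3$ occurs in the critical random-field Curie--Weiss model \cite{AP}.

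Our Gaussian representation is a rectangular, complex version of the coupling in \cite{Reeves}; see also \cite{Lu,LW}. Residual estimates that contract under conditions of Bolthausen's type appear in \cite{LW,CSX}. Our additional step is to treat the noise level as a control input. The controlled iteration has fading memory, in the spirit of \cite{BC}, even where M-LAMA itself is critical. Every iterate, however late, is therefore close to the output of a run of length $O(\log^2m)$.

\subsection{Notation}
Boldface letters are vectors and matrices, $\langle\vv x\rangle$ is the average of the entries of $\vv x$, and $\|\cdot\|$ is the Euclidean or operator norm. We identify $\CC$ with $\mathbb R^2$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. Convergence in distribution is denoted by $\Rightarrow$. Constants $c,C>0$ depend neither on $m$ nor on the iteration and may change from line to line.

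\section{Finite-Size State Evolution}

\subsection{The M-LAMA algorithm}
Let $\vv H$, $\vv n$, and $\vv s_0$ be independent with i.i.d.\ entries distributed as $\mathcal{CN}(0,1/m)$, $\mathcal{CN}(0,N_m)$, and $S$, respectively. The symbol $S\in\mathcal O$ is not constant, and its law is invariant under conjugation. With $\beta_m=\MT/m$, we assume throughout that
\[
|\beta_m-\beta|+|N_m-N_0|=O(m^{-1/4}),\qquad \beta>0,\quad N_0>0.
\]
M-LAMA starts from $s^1_\ell=\Ex S$ and $\vv r^1=\vv y-\vv H\vv s^1$ and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
v_t&=\|\vv r^t\|^2/m,&\vv z^t&=\vv s^t+\vv H^\He\vv r^t,\\
\vv s^{t+1}&=\F(\vv z^t,v_t),\qquad&\vv r^{t+1}&=\vv y-\vv H\vv s^{t+1}+\beta_m\langle\partial\F(\vv z^t,v_t)\rangle\vv r^t.
\end{aligned}
\end{equation}
In \cite{JMS16}, $\F(z,v)$ is the posterior mean for a mismatched prior and noise variance $\tau(v)$, where $\tau$ is the tuning rule. We use only the following properties.

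\begin{assum}\label{ass}
The function $\F:\CC\times(0,\infty)\to\CC$ is smooth. It and each of its derivatives are bounded on $\CC\times I$ for every compact $I\subset(0,\infty)$. For every $v$, the map $\F(\cdot,v)$ is not constant, commutes with conjugation, and has a symmetric real $2\times2$ Jacobian $J$.
\end{assum}

In particular, $\partial\F=\frac12\tr J$ is real. Let $Z\sim\mathcal{CN}(0,1)$ be independent of $S$ and define
\[
\Psi(v)=\Ex|S-\F(S+\sqrt vZ,v)|^2,\qquad\Lambda=N_0+\beta\Psi,\qquad\Lambda_m=N_m+\beta_m\Psi.
\]
The SE of \cite{JMS16} is $\sigma^2_{t+1}=\Lambda(\sigma_t^2)$ with $\sigma_1^2=N_0+\beta\Var S$. We write $\mathrm{SER}_t$ for the fraction of wrong symbols when $\vv z^t$ is sliced to the nearest points of $\mathcal O$, and $P_e(v)$ for the probability that slicing $S+\sqrt vZ$ fails.

\subsection{A scalar recursion for finite systems}
\begin{defi}\label{def:rho}
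For a fixed point $\vs$ of $\Lambda$, evaluate $E=S-\F$ and $J$ at $(S+\sqrt{\vs}Z,\vs)$ and put
\[
\rho^2=\tfrac\beta2\,\Ex\tr J^2,\qquad\Gamma=\beta\,\Ex\re(\bar E\,JE).
\]
The fixed point satisfies \emph{Bolthausen's condition} if $\rho<1$. In that case, we define
\begin{equation}\label{eq:alpha}
\alpha^2=\beta\Var|E|^2-\vs^2+\frac{2(\vs-\Gamma)^2}{1-\rho^2}.
\end{equation}
\end{defi}

Bolthausen's condition makes consecutive iterates align. It does not require $\Lambda$ to contract. Our main result is proved in Appendices~\ref{app:rep}--\ref{app:main}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that $\sigma_t^2\to\vs$, $\rho<1$, and $-1<\Lambda'(\vs)\leq1$. For every sufficiently small $\eps_0>0$, there are an integer $t_0$ and random functions $G_m:\mathbb R\to\mathbb R$ with the following properties. Let $\tex\leq\infty$ be the first $t\geq t_0$ with $|v_t-\vs|>\eps_0$.
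\begin{enumerate}
\item[(a)] With probability tending to one, for all $1\leq t<\tex$,
\[
|v_{t+1}-\Lambda_m(v_t)|\leq m^{-1/2}\log^Cm,\qquad|\mathrm{SER}_t-P_e(v_t)|\leq m^{-1/3}\log^Cm.
\]
\item[(b)] With probability tending to one, $G_m$ has Lipschitz constant at most $\log^Cm$, and for all $3\lceil\log^2m\rceil\leq t<\tex$,
\begin{equation}\label{eq:main}
\Big|v_{t+1}-\Lambda_m(v_t)-\frac{G_m(v_t)}{\sqrt m}\Big|\leq e^{-c\log^2m}.
\end{equation}
\item[(c)] $G_m(\vs)\Rightarrow\mathcal N(0,\alpha^2)$, and $\alpha\geq N_0$.
\end{enumerate}
\end{thm}

The function $G_m$ depends on the realization of $(\vv H,\vv s_0,\vv n)$ but not on $t$. Near $\vs$, a finite system thus behaves like an infinite one whose noise variance has been shifted once, by $G_m(\vs)/\sqrt m$. This shift does not average out over the iterations.

If $\Lambda(v)-v$ changes sign from positive to negative at $\vs$, then $\Lambda$ maps $[\vs-\eps_0,\vs+\eps_0]$ into its interior. Part (a) then gives $\tex=\infty$ with probability tending to one, so the theorem covers the entire run.

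\subsection{Fixed-point analysis}
We call $\vs$ \emph{critical of order} $k\geq2$ if, for some $\kappa>0$,
\[
\Lambda(v)-v=-\kappa(v-\vs)^k+O(|v-\vs|^{k+1}).
\]
Put $h_m=m^{-1/(2k)}$ and $T_m=m^{(k-1)/(2k)}$. We let the system parameters vary in the window
\begin{equation}\label{eq:window}
\sqrt m\,(\Lambda_m(\vs)-\vs)\to\mu,\qquad T_m(\beta_m/\beta-1)\to b,
\end{equation}
with $\mu,b\in\mathbb R$. Let $Y_m$ be the solution of
\[
Y_m'=f_m(Y_m),\qquad Y_m(0+)=+\infty,\qquad f_m(y)=G_m(\vs)+\mu+by-\kappa y^k.
\]
If $f_m$ has a real root, then $Y_m$ decreases to the largest one. The next theorem is proved in Appendix~\ref{app:crit}.

\begin{thm}\label{thm:crit}
In the setting of Theorem~\ref{thm:main}, let $\vs$ be critical of order $k$, let $\sigma_t^2>\vs$ for all $t$, and assume \eqref{eq:window}. Outside an event of vanishing probability, the following holds.
\begin{enumerate}
\item[(a)] If $f_m$ has a real root, as it always does for odd $k$, then $\tex=\infty$ and, for every fixed $s>0$,
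\[
\sup_{t\geq sT_m}\Big|\frac{v_t-\vs}{h_m}-Y_m\Big(\frac t{T_m}\Big)\Big|
+\sup_{t\geq sT_m}\Big|\frac{\mathrm{SER}_t-P_e(\vs)}{h_m}-P_e'(\vs)Y_m\Big(\frac t{T_m}\Big)\Big|=o_P(1).
\]
\item[(b)] Otherwise, M-LAMA passes the fixed point: $v_{\tex}<\vs-\eps_0$ and $\tex/T_m=\int_{\mathbb R}dy/|f_m(y)|+o_P(1)$.
\end{enumerate}
\end{thm}

\section{Mismatched Data Detection at the Minimum Recovery Threshold}

\subsection{The limit law}
The MRT of \cite{JMS16} is $\beta^{\min}=1/\max_v\Psi'(v)$. At $\beta=\beta^{\min}$, a nondegenerate interior maximizer of $\Psi'$ is critical of order three for the noise level that makes it a fixed point. Theorem~\ref{thm:crit} with $\mu=b=0$ gives the following.

\begin{cor}\label{cor:mrt}
Let Assumption~\ref{ass} hold, and let $\vs>0$ maximize $\Psi'$. Suppose that $\beta=\beta^{\min}$, $\kappa=-\beta\Psi'''(\vs)/6>0$, $\beta_m=\beta+O(1/m)$, and $N_m=N_0=\vs-\beta\Psi(\vs)>0$. Suppose also that $\rho<1$ and that $\sigma_t^2$ decreases strictly to $\vs$. If $t_m/m^{1/3}\to\infty$, then
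\[
m^{1/6}\big(v_{t_m}-\vs,\ \mathrm{SER}_{t_m}-P_e(\vs)\big)\Rightarrow\big(Y,\ P_e'(\vs)Y\big),
\]
where $\kappa Y^3\sim\mathcal N(0,\alpha^2)$. That is, $Y$ has the density
\[
\frac{3\kappa y^2}{\sqrt{2\pi}\,\alpha}\exp\Big(-\frac{\kappa^2y^6}{2\alpha^2}\Big).
\]
\end{cor}

This density has two modes and vanishes at the value that SE predicts. In particular, no deterministic prediction of $v_t$ can be accurate to $o_P(m^{-1/6})$ uniformly in $t$.

Theorem~\ref{thm:crit} also shows how the two modes separate when $\beta_m$ exceeds $\beta^{\min}$ on the scale $m^{-1/3}$. For $b>0$, put $y_b=\sqrt{b/(3\kappa)}$. The largest root of $f_m$ never lies in $(-2y_b,y_b)$. It lies below this gap exactly when $G_m(\vs)+\mu<-2\kappa y_b^3$.

\subsection{Priors and tuning rules that are covered}
Let $\F_0$ be the matched posterior mean with $\tau(v)=v$. The following lemma is proved in Appendix~\ref{app:ex}.

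\begin{lem}\label{lem:ex}
Assumption~\ref{ass} holds for every smooth tuning rule $\tau>0$ if the mismatched prior is conjugation invariant and is either uniform on a square or supported on finitely many points (at least two). In each of the following cases, every fixed point with $\Lambda'(\vs)\leq1$ has $\rho<1$.
\begin{enumerate}
\item[(i)] $\F=\lambda\F_0$ with $0<\lambda<1$, for any constellation.
\item[(ii)] The true prior is uniform on the QPSK constellation $\mathcal O$, the mismatched prior is uniform on $\lambda\mathcal O$, and $\tau(v)$ minimizes the mean-squared error, as in \cite{JMS16}. Here $v$ is restricted to an arbitrarily large compact interval, and $\lambda>1$ is sufficiently close to one.
\end{enumerate}
For QPSK and $\lambda$ close to one, both cases admit $\beta,N_0>0$ for which SE decreases strictly to a critical point of odd order. In case (i), this $\beta$ is the MRT, and the order either equals three or becomes three after an arbitrarily small smooth variation of $\lambda$ with $v$.
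\end{lem}

\appendices

\section{A Controlled Iteration and Its Gaussian Representation}\label{app:rep}
A \emph{state} is a triple $X=(\vv e,\vv r,\nu)$, where $\vv e$ stands for $\vv s_0-\vv s$ and $\nu$ scales the noise. Put $v=\|\vv r\|^2/m$ and $\vv z=\vv s_0-\vv e+\vv H^\He\vv r$. The successor of $X$ under a \emph{control} $u\in\mathbb R$ is
\[
\vv e^+=\vv s_0-\F(\vv z,v),\qquad\nu^+=\sqrt{(u-\beta_m\Psi(v))_+/N_m},\qquad\vv r^+=\nu^+\vv n+\vv H\vv e^++\beta_m\langle\partial\F(\vv z,v)\rangle\vv r.
\]
The \emph{defect} of this step is $D=\sqrt m\,(v^+-(\nu^+)^2N_m-\beta_m\Psi(v))$. On the events used below, we have $u>\beta_m\Psi(v)$, so that $v^+=u+D/\sqrt m$. M-LAMA is the case $u=\Lambda_m(v)$, $\nu=1$. Other controls serve only in the analysis.

A \emph{list} is a sequence of $T\leq\log^3m$ states with the following property. Each $\vv e_i$ is a function of $\vv s_0$, $\vv n$, independent auxiliary randomness, and the products $\vv H\vv e_j,\vv H^\He\vv r_j$ for $j<i$. Each $\vv r_i$ is a function of these and of $\vv H\vv e_i$. A list may contain several runs, one after the other.

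Apply Gram--Schmidt to the $\vv e_i$ and to the $\vv r_i$, choosing a new direction by a fixed rule in case of linear dependence. This gives orthonormal columns $\vv p_i$ and $\vv q_i$ of matrices $\vv P$ and $\vv Q$. Let $\vv W$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, independent of everything else and common to all lists. Define $\vv B$ and $\vv A$ by their columns
\[
\vv B_i=\sqrt m\,\Pi^\perp_{\vv q_1,\dots,\vv q_{i-1}}\vv H\vv p_i+\sum_{j<i}W_{ji}\vv q_j,\qquad
\vv A_i=\sqrt m\,\Pi^\perp_{\vv p_1,\dots,\vv p_i}\vv H^\He\vv q_i+\sum_{j\leq i}\bar W_{ij}\vv p_j,
\]
where $\Pi^\perp$ projects onto the orthogonal complement. Reveal them in the order $\vv B_1,\vv A_1,\vv B_2,\dots$. Given the past, the part of $\vv H$ between the two unexplored subspaces is still i.i.d.\ Gaussian, and each entry of $\vv W$ is used once. Hence $\vv A$ and $\vv B$ are independent i.i.d.\ $\mathcal{CN}(0,1)$ matrices, independent of $(\vv s_0,\vv n)$. Comparing components along $\vv Q$ and $\vv P$ gives
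\begin{equation}\label{eq:rep}
\sqrt m\,\vv H\vv P=\vv B+\vv Q(\vv A^\He\vv P-\vv W),\qquad\sqrt m\,\vv H^\He\vv Q=\vv A+\vv P(\vv B^\He\vv Q-\vv W^\He).
\end{equation}
The same identities hold when the list and the matrices are truncated at any index $t\leq T$.

For a state in the list, define coordinates $\vv a,\vv c$ and residuals $\bxi,\bze$ by
\[
\vv r=\sqrt m\,\vv Q\vv a=\nu\vv n+\vv B\vv c+\bxi,\qquad\vv e=\sqrt m\,\vv P\vv c,\qquad\vv z=\vv s_0+\vv A\vv a+\bze.
\]
Then $v=\|\vv a\|^2$. With $\F$ and $\partial\F$ evaluated at $(\vv s_0+\vv A\vv a+\bze,\|\vv a\|^2)$, put $\vv e(\vv a,\bze)=\vv s_0-\F$ and
\begin{align*}
\bm\Phi(\vv a,\bze)&=m^{-1/2}\big(\vv A^\He\vv e(\vv a,\bze)+\MT\langle\partial\F\rangle\vv a\big),\\
\Phi_0(\vv a,\bze)&=m^{-1/2}\big(\|\vv e(\vv a,\bze)\|^2-\MT\Psi(\|\vv a\|^2)\big),\\
\Phi_1(\nu,\vv c,\bxi)&=m^{-1/2}\big(\|\nu\vv n+\vv B\vv c+\bxi\|^2-m\nu^2N_m-m\|\vv c\|^2\big).
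\end{align*}
If the successor is also in the list, then \eqref{eq:rep} gives the exact relations
\begin{align}
\bze&=\vv P\big[m^{-1/2}\big(\vv B^\He\bxi+\nu\vv B^\He\vv n+(\vv B^\He\vv B-m\vv I)\vv c\big)-\vv W^\He\vv a\big],\label{eq:zeta}\\
\bxi^+&=\vv Q\big[\bm\Phi(\vv a,\bze)-\vv W\vv c^+\big],\label{eq:xi}\\
D&=\Phi_0(\vv a,\bze)+\Phi_1(\nu^+,\vv c^+,\bxi^+).\label{eq:D}
\end{align}

Fix a compact interval $I\subset(0,\infty)$ whose interior contains $\vs$ and all $\sigma_t^2$. We need uniform bounds for sums of the terms
\[
\varphi_\ell=L_1((\vv A\vv w_1)_\ell)\,L_2((\vv A\vv w_2)_\ell)\,g\big(s_{0\ell},(\vv A\vv a)_\ell,\|\vv a\|^2\big).
\]
Here each $L_i$ is $\re$, $\im$, or the constant one. The function $g$ ranges over the finitely many polynomials in $S$, $\F$, derivatives of $\F$, and their conjugates that occur below.

\begin{lem}\label{lem:good}
Let $C\leq K\leq\log^7m$. With probability at least $1-Ce^{-K}$, a given list is \emph{$K$-good}, meaning that for every truncation $t\leq T$:
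\begin{enumerate}
\item[(i)] $m^{-1/2}|\sum_\ell(\varphi_\ell-\Ex\varphi_\ell)|\leq Kt$ whenever $\|\vv w_1\|,\|\vv w_2\|\leq1$ and $\|\vv a\|^2\in I$;
\item[(ii)] $\|\vv W\|+m^{-1/2}\big(\|\vv B^\He\vv B-m\vv I\|+\|\vv B^\He\vv n\|+|\|\vv n\|^2-mN_m|\big)\leq Kt$, and $\|\vv A\vv w\|_4\leq Cm^{1/4}\|\vv w\|$ for all $\vv w$;
\item[(iii)] if $\|\vv a\|^2\in I$ and $\|\bze\|\leq\log^9m$, then slicing $\vv s_0+\vv A\vv a+\bze$ gives an error rate within $m^{-1/3}\log^{19}m$ of $P_e(\|\vv a\|^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
A sum of $n$ independent centered variables with $\psi_{2/3}$-norm at most one exceeds $C(\sqrt{nx}+x^{3/2})$ in modulus with probability at most $2e^{-x}$ \cite[Thm.~3.1]{KC}. An increment of $\varphi_\ell$ is bounded by products of at most three Gaussian factors. Its $\psi_{2/3}$-norm is therefore at most $C$ times the distance between the parameters. Chain over $2^{-j}$-nets, which have at most $e^{Ctj}$ points, using $x=Kt+C'tj$ at level $j$. The supremum in (i) is then at most $C\sqrt{Kt}$, except with probability $Ce^{-Kt}$. Now sum over $t$.

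The first bound in (ii) follows in the same way. The second follows from $\Ex\|\vv A\|_{2\to4}\leq C(m^{1/4}+\sqrt T)$ and Gaussian concentration.

For (iii), round $\vv a$ to a $1/m$-net and absorb the change in $\bze$. At most $Cm^{2/3}\log^{18}m$ entries of $\bze$ exceed $m^{-1/3}$. Any other entry can change a decision only if $s_{0\ell}+(\vv A\vv a)_\ell$ is within $m^{-1/3}$ of a decision boundary, which has probability $O(m^{-1/3})$. Hoeffding's inequality and a union bound over the net control both frequencies to within $m^{-1/3}$, except with probability $e^{-cm^{1/3}}$.
\end{proof}

Consider a $K$-good list truncated at $t$, and let $\Kb\geq Kt$. Let $\nu$ and $\vv c$ be bounded, $\|\vv a\|^2\in I$, and $R=\|\bze\|+\|\bxi\|\leq\sqrt m$. For each of $\bm\Phi,\Phi_0,\Phi_1$, we have:
\begin{equation}\label{eq:bounds}
\begin{gathered}
\text{its value and its derivatives in $\vv a,\vv c,\nu$ are $O(\Kb+R)$;}\\
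\text{its derivative in $\bze$ or $\bxi$ is $O(1)$ and is within $O(m^{-1/4}R)$ of that derivative at zero.}
\end{gathered}
\end{equation}
Indeed, for $R=0$ all three are centered sums; for $\bm\Phi$, this is Gaussian integration by parts. Parts (i) and (ii) then bound the values and the derivatives in $\vv a,\vv c,\nu$. A nonzero $\bze$ adds at most
\[
Cm^{-1/2}\sum_\ell(1+|(\vv A\vv w_1)_\ell|)(1+|(\vv A\vv w_2)_\ell|)|\zeta_\ell|\leq C\|\bze\|.
\]
The second line of \eqref{eq:bounds} uses $\|\vv A\|\leq C\sqrt m$ and $\|\vv A\vv w\|_\infty\leq Cm^{1/4}\|\vv w\|$. The function $\Phi_1$ is quadratic and is bounded directly by (ii).

\section{Derivation of the Variance $\alpha^2$}\label{app:clt}
The \emph{reference run} follows M-LAMA up to a large time $t_0$ and uses the constant control $\vs$ afterwards. We allow $t_0=\infty$. Let $D_t$ be the defect of its step from $t$ to $t+1$.

\begin{lem}\label{lem:clt}
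For each fixed $t$, the norms of $\bxi_t$ and $\bze_t$ are bounded in probability, $\vv a_t$ converges in probability to a deterministic vector $a_t$, and $D_t\Rightarrow\mathcal N(0,\alpha_t^2)$. We have $\|a_t\|^2=\sigma_t^2$ for $t\leq t_0$ and $\|a_t\|^2=\vs$ for $t>t_0$. As $t\to\infty$, $\|a_{t+1}-a_t\|\to0$ and $\alpha_t\to\alpha\geq N_0$.
\end{lem}
\begin{proof}
\emph{First order.} Since $\bxi_1=0$, induction with \eqref{eq:zeta}--\eqref{eq:bounds} shows that the residuals and defects are bounded in probability. It also gives the limits of $v_t$ and $\nu_t$. The limit $\bar\nu_t$ of $\nu_t$ equals one unless $t=t_0+1$.

Let $(Z_t)$ be a circular Gaussian sequence, independent of $S$, with covariance $\Sigma$ defined recursively by
\[
E_1=S-\Ex S,\qquad E_{t+1}=S-\F(S+Z_t,\Sigma_{tt}),\qquad\Sigma_{sj}=\bar\nu_s\bar\nu_jN_0+\beta\,\Ex E_s\bar E_j.
\]
Conjugation symmetry makes $\Sigma$ real. If its leading $t\times t$ block is positive definite, then $E_{t+1}$ is not a function of $(S,Z_1,\dots,Z_{t-1})$, because $\F$ is not constant. By induction, all Gram matrices of the $E_j$ and all leading blocks of $\Sigma$ are positive definite.

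The vectors $\vv c_j$ and $\vv a_j$ are the columns of the Cholesky factors of the Gram matrices of the $\vv e^j/\sqrt m$ and $\vv r^j/\sqrt m$. By induction and the law of large numbers, they converge to real vectors $c_j$ and $a_j$ with $c_s\cdot c_j=\beta\Ex E_s\bar E_j$ and $a_s\cdot a_j=\Sigma_{sj}$. Each family is linearly independent. If $\psi$, $\phi$, and $N$ denote a row of $\vv A$, a row of $\vv B$, and a noise entry, we may take $Z_j=\psi\cdot a_j$. The variables $R_j=\bar\nu_jN+\phi\cdot c_j$ also have limiting covariance $\Sigma$.

We next use the argument of \cite{Bolt}. The correlation coefficient $\varrho_t$ of $Z_t$ and $Z_{t+1}$ satisfies $\varrho_{t+1}=q(\varrho_t)+o(1)$ as $t\to\infty$. Here $q(\varrho)=(N_0+\beta\re\Ex E\bar E')/\vs$, and $E,E'$ are the errors for two noises of variance $\vs$ and correlation $\varrho$. The Hermite expansion shows that $q$ is a power series with nonnegative coefficients, $q(1)=1$, and $q'(1)=\rho^2$. Thus $1-q(\varrho)\leq\rho^2(1-\varrho)$ on $[-1,1]$. Hence $\varrho_t\to1$ and $\|a_{t+1}-a_t\|\to0$.

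\emph{Linearization.} Truncate at $t+1$. A subscript $s$ on $J$ or $\F$ means evaluation at $(S+Z_s,\Sigma_{ss})$, and terms with an index out of range are zero. Put
\[
M_{sj}=\tfrac\beta2\Ex\tr(J_sJ_j),\qquad\Gamma_j=\beta\,\Ex\re(\bar E_{t+1}J_tE_j).
\]
For $\lambda\in\CC$, the law of large numbers and integration by parts give
\begin{equation}\label{eq:stein}
\nabla_{\bze}\bm\Phi(a_s,0)\big[\lambda\vv e(a_j,0)/\sqrt m\big]\to\beta\,\Ex\big[\lambda\,\partial\F_s\,\partial\F_j+\bar\lambda\,\bar\partial\F_s\,\overline{\bar\partial\F_j}\big]\,a_j.
\end{equation}
The terms with second derivatives of $\F_s$ cancel between the two summands of $\bm\Phi$. The coefficients of $\lambda$ and $\bar\lambda$ are real by symmetry, and their sum is $M_{sj}$. Similarly, $\vv B^\He\vv r^j/m\to c_j$ and $\nabla_{\bze}\Phi_0(a_t,0)[\lambda\vv e^j/\sqrt m]\to-2\Gamma_j\re\lambda$.

Define real matrices $\mathcal A_s,\mathcal B$ and a real vector $d$ by $\mathcal A_sc_j=M_{s,j-1}a_{j-1}$, $\mathcal Ba_j=c_j$, and $d\cdot c_j=-2\Gamma_j$. Let $\mathbb G$ and $\mathbb G'$ denote centered sums over the rows of $(\vv s_0,\vv A)$ and $(\vv n,\vv B)$, divided by $\sqrt m$. By \eqref{eq:zeta}--\eqref{eq:bounds}, the vectors $x_s=\re\vv Q^\He\bxi_s$ and $y_s=\re\vv P^\He\bze_s$ satisfy, up to $o_P(1)$,
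\begin{align*}
x_s&=\mathcal A_{s-1}y_{s-1}+\re\big[\mathbb G(\bar\psi E_s+\partial\F_{s-1}a_{s-1})-\vv Wc_s\big],\\
y_s&=\mathcal Bx_s+\re\big[\mathbb G'(\bar\phi R_s)-\vv W^\He a_s\big],\\
D_t&=\mathbb G|E_{t+1}|^2+\mathbb G'|R_{t+1}|^2+2a_{t+1}\cdot x_{t+1}+d\cdot y_t.
\end{align*}
We solve this system backwards. Put $g_{t+1}=2a_{t+1}$ and $f_{t+1}=0$. For $s\leq t$, put $f_s=\mathcal A_s^{\mathrm T}g_{s+1}+1_{s=t}d$ and $g_s=\mathcal B^{\mathrm T}f_s$. Then $D_t+\mathcal W=\mathcal S+o_P(1)$, where
\begin{gather*}
\mathcal W=\re\sum_s(g_s^{\mathrm T}\vv Wc_s+a_s^{\mathrm T}\vv Wf_s),\qquad
\mathcal S=\mathbb G\Big(|E_{t+1}|^2+\sum_sU_s\Big)+\mathbb G'\Big(|R_{t+1}|^2+\sum_sU_s'\Big),\\
U_s=\re(\overline{\psi\cdot g_s}\,E_s)+(g_s\cdot a_{s-1})\partial\F_{s-1},\qquad U_s'=\re(\overline{\phi\cdot f_s}\,R_s).
\end{gather*}
The classical central limit theorem applies to $\mathcal S$. The variable $\mathcal W$ is Gaussian. It is independent of $D_t$, because $D_t$ depends only on $(\vv H,\vv s_0,\vv n)$. Dividing characteristic functions shows that $D_t$ is asymptotically centered Gaussian, with $\alpha_t^2=\lim\Var\mathcal S-\Var\mathcal W$.

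\emph{The variance.} Put $\gamma_{sj}=g_s\cdot a_j$, $\vartheta_{sj}=f_s\cdot c_j$, $\gamma^0_{sj}=2\Sigma_{sj}1_{s=t+1}$, and $\vartheta^0_{sj}=-2\Gamma_j1_{s=t}$. The backward recursion becomes
\begin{equation}\label{eq:adj}
\gamma=\gamma^0+\vartheta,\qquad\vartheta_{sj}=\vartheta^0_{sj}+M_{s,j-1}\gamma_{s+1,j-1}.
\end{equation}
Gaussian integration by parts gives
\begin{align*}
\beta\Cov(U_s,U_j)&=\tfrac12\big[(g_s\cdot g_j)(c_s\cdot c_j)+\gamma_{s,j-1}\gamma_{j,s-1}M_{s-1,j-1}\big],\\
\Cov(U_s',U_j')&=\tfrac12\big[(f_s\cdot f_j)\Sigma_{sj}+\vartheta_{sj}\vartheta_{js}\big],\\
\beta\Cov(|E_{t+1}|^2,U_j)&=-\Gamma_j\gamma_{jt},\qquad\Cov(|R_{t+1}|^2,U_j')=\Sigma_{t+1,j}\vartheta_{j,t+1}.
\end{align*}
Moreover,
\[
\Var\mathcal W=\tfrac12\sum_{s,j}\big[(g_s\cdot g_j)(c_s\cdot c_j)+(f_s\cdot f_j)\Sigma_{sj}+2\gamma_{sj}\vartheta_{js}\big].
\]
The terms with $g_s\cdot g_j$ and $f_s\cdot f_j$ cancel. With $V_0=\beta\Var|E_{t+1}|^2+\Sigma_{t+1,t+1}^2$, relation \eqref{eq:adj} yields
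\begin{align*}
\alpha_t^2&=V_0+\tr(\vartheta^0\gamma+\gamma^0\vartheta)+\tfrac12\tr\big(\gamma(\vartheta-\vartheta^0)+\vartheta\vartheta-2\gamma\vartheta\big)\\
&=V_0+\tfrac12\tr(\vartheta^0\gamma+\gamma^0\vartheta).
\end{align*}
Let $t\to\infty$. At fixed offsets from $t$, the quantities $\Sigma_{sj},M_{sj},\Gamma_j$ tend to $\vs,\rho^2,\Gamma$. For $j\in\{t,t+1\}$, \eqref{eq:adj} then gives
\[
\gamma_{t+1-i,j}\to2\vs\rho^{2i}-2\Gamma\rho^{2i-2}1_{i\geq1}.
\]
These terms are bounded by $Ce^{-ci}$ uniformly in $t$, since $M_{sj}^2\leq M_{ss}M_{jj}$ and $M_{ss}\to\rho^2<1$. Their sum therefore tends to $\bar\gamma=2(\vs-\Gamma)/(1-\rho^2)$, and
\[
\alpha_t^2\to\beta\Var|E|^2+\vs^2-\Gamma\bar\gamma+\vs(\bar\gamma-2\vs)=\alpha^2.
\]
Finally, apply the same argument to $D_t-\mathbb G'|N|^2$ for large $t$. In the limit, $|N|^2$ has covariance $N_0^2$ with $|R_{t+1}|^2$ and zero with each $U'_j$. The limiting variance is thus $\alpha_t^2-N_0^2$, which proves $\alpha\geq N_0$.
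\end{proof}

\section{Contraction of the Controlled Iteration}\label{app:con}
Let $\Pi_{\vv r}$ project onto the complex span of $\vv r$, and put $\|\bxi\|_{\vv r}=\|\Pi_{\vv r}^\perp\bxi\|+\omega\|\Pi_{\vv r}\bxi\|$. We call a state \emph{regular} if
\[
|v-\vs|\leq\eps,\qquad|\nu-1|\leq\eps,\qquad\|\vv e-\vv e(\vv a,0)\|\leq\eps\sqrt m,\qquad\|\bxi\|_{\vv r}\leq C_0\Kb.
\]
It is \emph{strictly regular} if this holds with $\eps/2$ and $C_0-1$. For two states $X,X'$, let $\Delta$ denote the difference of corresponding quantities, and put
\[
\theta=\im(\vv a^\He\Delta\vv a),\qquad V=|\Delta v|/\omega'+|\theta|+\omega\|\Delta\vv a\|+\omega'\|\Delta\bxi\|_{\vv r}/\Kb.
\]

\begin{lem}\label{lem:con}
There are constants $\omega,\omega',\eps,\chi\in(0,1)$ and $C_0\geq2$ such that the following holds for large $m$. Let $X,X'$ be regular with $\|\Delta\vv a\|\leq\eps$, and let their controls $u,u'$ be within $\eps$ of $\vs$. Suppose that both states and their successors are among the first $t$ states of a $K$-good list, and $Kt\leq\Kb\leq\log^9m$. Then
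\begin{gather*}
\|\bxi^+\|_{\vv r^+}\leq(C_0-1)\Kb,\qquad\|\bze\|+|D|\leq C\Kb,\\
V^+\leq\chi V+C|\Delta u|,\qquad|\Delta D|\leq C\Kb(V+|\Delta u|).
\end{gather*}
\end{lem}
\begin{proof}
We choose $C_0,\omega,\omega',\eps$ in this order. The constant $C_1$ depends on none of them. Until the final choice of $\omega'$ and $\eps$, other constants may depend on $C_0$ and $\omega$ only. By \eqref{eq:zeta}--\eqref{eq:bounds}, $\bze$, $\bxi^+$, and $D$ are $O(\Kb)$. Regularity then gives $\|\vv c^+-\vv c\|+|\nu^+-\nu|\leq C\eps$, and hence $\|\vv r^+-\vv r\|\leq C\eps\sqrt m$.

\emph{The linear part.} Consider the real-linear map $\mathcal K=\vv Q\nabla_{\bze}\bm\Phi(\vv a,0)\vv P\vv B^\He/\sqrt m$, whose norm is at most $C_1$. Let $J_\ell$ be the Jacobian at $(s_{0\ell}+(\vv A\vv a)_\ell,v)$. For a unit vector $\vv w\perp\vv a$, the second summand of $\bm\Phi$ does not contribute to $\vv w^\He\bm\Phi$, and $\psi\cdot\vv w$ is independent of $\psi\cdot\vv a$. Lemma~\ref{lem:good}(i) therefore gives
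\begin{equation}\label{eq:rho}
\|\nabla_{\bze}\re\vv w^\He\bm\Phi(\vv a,0)\|^2=\frac1m\sum_\ell|J_\ell(\vv A\vv w)_\ell|^2\leq(\rho+C\eps)^2.
\end{equation}
Thus $\|\Pi^\perp_{\vv r}\mathcal K\|\leq\rho+C\eps$. Next, $\vv P\vv B^\He\vv r/m=\vv e(\vv a,0)/\sqrt m+O(\eps)$. The computation \eqref{eq:stein}, which is uniform in $\vv a$ by Lemma~\ref{lem:good}(i), gives
\[
\mathcal K(\lambda\vv r)=\beta\big(\lambda\Ex|\partial\F|^2+\bar\lambda\Ex|\bar\partial\F|^2\big)\vv r+O(\eps\|\lambda\vv r\|).
\]
The coefficient of $\vv r$ has modulus at most $(\rho^2+C\eps)|\lambda|$. Splitting any $\vv x$ into its two components, we get
\[
\|\mathcal K\vv x\|_{\vv r}\leq(\rho+C_1\omega+C\eps)\|\Pi^\perp_{\vv r}\vv x\|+(\omega\rho^2+C\eps)\|\Pi_{\vv r}\vv x\|.
\]
Replacing $\vv r$ by $\vv r^+$ on the left costs a factor $1+C\eps$. For small $\omega$ and then small $\eps$, we obtain
\begin{equation}\label{eq:K}
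\|\mathcal K\vv x\|_{\vv r^+}\leq\chi_1\|\vv x\|_{\vv r},\qquad\chi_1=(1+\rho)/2.
\end{equation}
By \eqref{eq:zeta}, \eqref{eq:xi}, and \eqref{eq:bounds}, $\|\bxi^+-\mathcal K\bxi\|_{\vv r^+}\leq C_1\Kb+o(1)$. The bound on $\bxi^+$ follows with $C_0=(C_1+2)/(1-\chi_1)$.

\emph{Differences of residuals.} Put $\delta=\|\Delta\vv a\|$ and $d=\|\Delta\bxi\|$. From $\Delta\vv r=\Delta\nu\,\vv n+\vv B\Delta\vv c+\Delta\bxi$ and Lemma~\ref{lem:good}(ii),
\begin{equation}\label{eq:dc}
|\Delta\nu|+\|\Delta\vv c\|\leq C(\delta+d/\sqrt m).
\end{equation}
Hence $\Delta\bze=\vv P\vv B^\He\Delta\bxi/\sqrt m+O(\Kb\delta)+o(d)$ and $\|\Delta\vv c^+\|\leq C(\delta+d/\sqrt m)$. Also $|\Delta\nu^+|\leq C(|\Delta u|+|\Delta v|)$. Now \eqref{eq:xi}--\eqref{eq:bounds} and $v^+=u+D/\sqrt m$ give
\begin{equation}\label{eq:diff}
\begin{gathered}
\Delta\bxi^+=\mathcal K\Delta\bxi+O(\Kb\delta)+o(d),\qquad|\Delta D|\leq C\Kb(\delta+|\Delta u|)+Cd,\\
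|\Delta v^+|\leq2|\Delta u|+o(\delta)+Cd/\sqrt m.
\end{gathered}
\end{equation}

\emph{Differences of coordinates.} Put $\mathcal R=|\Delta v|+|\Delta u|+\eps\delta+d/\sqrt m$. We have $\|\vv A\Delta\vv a\|_4^2\leq C\sqrt m\,\delta^2$ and $\Kb\|\vv A\Delta\vv a\|_\infty=o(\sqrt m\,\delta)$. By Taylor's formula, $\Delta\vv e^+$ is therefore within $C\sqrt m\,\mathcal R$ of the vector with entries $-J_\ell(\vv A\Delta\vv a)_\ell$. Moreover,
\[
\lambda:=\vv a^\He\Delta\vv a=(\Delta v+\delta^2)/2+i\theta=i\theta+O(\mathcal R).
\]
Split $\Delta\vv a$ into its components along and orthogonal to $\vv a$, and apply \eqref{eq:rho} to the latter. This gives
\begin{equation}\label{eq:delta}
\delta^+\leq\|\Delta\vv c^+\|+C\mathcal R\leq\rho\delta+C_1|\theta|+C\mathcal R.
\end{equation}
Since $\vv B^\He\vv r^+/m=\vv c^++o(1)$, we have $\theta^+=\im((\vv c^+)^\He\Delta\vv c^+)+O(\mathcal R)$. By Lemma~\ref{lem:good}(i), this inner product is, up to $O(\mathcal R)$,
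\[
-\beta\,\Ex[\bar E\,J(\psi\cdot\Delta\vv a)]=\beta\big(\lambda\Ex|\partial\F|^2+\bar\lambda\Ex|\bar\partial\F|^2-(\lambda+\bar\lambda)\Ex[\bar E\,\partial\bar\partial\F]\big),
\]
where the expectations are taken at noise variance $v$. As $\lambda+\bar\lambda=O(\mathcal R)$, it follows that
\begin{equation}\label{eq:theta}
|\theta^+|\leq\rho^2|\theta|+C\mathcal R.
\end{equation}
Combining \eqref{eq:K} and \eqref{eq:diff}--\eqref{eq:theta}, we find
\[
V^+\leq C|\Delta v|+(\rho^2+C_1\omega)|\theta|+(\omega\rho+C\omega'+C\eps)\delta+(\chi_1+o(1))\frac{\omega'\|\Delta\bxi\|_{\vv r}}{\Kb}+\frac C{\omega'}|\Delta u|.
\]
Take $\omega$ with $\rho^2+C_1\omega<1$, then $\omega'$ small, and then $\eps$ small. Each of the first four coefficients is then smaller than its weight in $V$ by a fixed factor. The bound on $\Delta D$ is contained in \eqref{eq:diff}.
\end{proof}

By \eqref{eq:dc} and the definition of $\bxi$, the quantity $V$ and the Euclidean distance between the states agree up to a factor $m^C$.

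\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\eps_0$ be small compared with $\eps$, and put
\[
L=\lceil\log^2m\rceil,\qquad\eta=\chi^{L/2},\qquad K=L^3,\qquad\Kb=5L^4.
\]
Thus $m^C\eta\leq e^{-cL}$ for every fixed $C$ and large $m$. Let $X_t$ be the states of M-LAMA. By Lemma~\ref{lem:clt}, we can fix $t_0$ such that the following event $\mathcal E$ has probability tending to one: the states $X_{t_0-1}$ and $X_{t_0}$ are strictly regular, both have $|v-\vs|\leq\eps_0/2$, their distance $V$ is at most $\eps_0$, and $\|\vv H\|+\|\vv n\|/\sqrt m\leq C$.

Take a grid of mesh $\eta^2$ in $[\vs-2\eps_0,\vs+2\eps_0]$ that contains $\vs$. A \emph{word} is a sequence of at most $2L$ controls from this grid, applied starting from $X_{t_0}$. For each pair of words, form the list consisting of $X_1,\dots,X_{t_0}$ and the two runs. There are $e^{O(L^2)}$ such lists, each of length at most $5L$. By Lemma~\ref{lem:good}, all are $K$-good with probability tending to one. They share their first $t_0$ states, so $\mathcal E$ is the same event for all of them.

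\emph{Step 1: Words forget their past.} Apply Lemma~\ref{lem:con} to consecutive states of a word. Inductively, their distance is $V\leq C\eps_0$. Each new state is strictly regular, because $v^+=u+o(1)$, $\nu^+=1+O(\eps_0)$, and
\[
\|\vv e^+-\vv e(\vv a^+,0)\|\leq C\big(\sqrt m\,\|\vv a^+-\vv a\|+\|\bze\|\big).
\]
Along the constant word $(\vs,\dots,\vs)$, consecutive distances decay geometrically. Comparing any word with the constant word of the same length gives $V\leq C\eps_0$. Hence $\|\vv r-\vv r^{t_0}\|\leq C\eps_0\sqrt m$ along every word, and Lemma~\ref{lem:con} applies to any two states of any two words.

Align two words at their ends. If their last $L$ controls agree, their final states are within $m^C\chi^L$. If both have length greater than $L$, the defects of their last steps satisfy
\begin{equation}\label{eq:words}
|\Delta D|\leq C\Kb\Big(\chi^L+\sum_{j=0}^L\chi^j|\Delta u_{-j}|\Big),
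\end{equation}
where $u_{-j}$ is the control $j$ steps before the last one.

\emph{Step 2: Stability in all directions.} Step 1 concerns only states in a short list. We now treat arbitrary small perturbations. Fix a word and a stretch of $j$ of its steps. Let $\mathcal J$ be the Jacobian of these steps with respect to $(\vv e,\vv r)$, with the controls held fixed. We claim that, with probability tending to one,
\begin{equation}\label{eq:jac}
\|\mathcal J\|\leq m^C\chi^j\qquad\text{for all words and all stretches.}
\end{equation}
On $\mathcal E$, the first two derivatives of one step are at most $m^C$ within unit distance of a regular state.

Let $\vv x$ be an independent standard Gaussian vector in the real space of pairs $(\vv e,\vv r)$. Extend the list of the word by a second run through the stretch, with its initial state perturbed by $e^{-m}\vv x$. Suppose that the extended list is $K$-good and $\|\vv x\|\leq m$. The unperturbed states are strictly regular. Lemma~\ref{lem:con} with $\Delta u=0$ thus shows inductively that the perturbed states are regular, and that they end within $m^C\chi^je^{-m}$ of the unperturbed ones. The second derivative of the whole stretch is at most $m^{CL}=e^{o(m)}$, so $\|\mathcal J\vv x\|\leq m^C\chi^j$.

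Conditionally on $(\vv H,\vv s_0,\vv n,\vv W)$, we have $\|\vv x\|\leq m$ and $\|\mathcal J\vv x\|\geq\|\mathcal J\|/2$ with probability at least $1/2$. Consider the event that the conclusions of Step 1 hold but \eqref{eq:jac}, with a larger constant, fails for this stretch. Its probability is at most twice the probability that the extended list is not good, and hence at most $Ce^{-L^3}$. A union bound proves \eqref{eq:jac}.

\emph{Step 3: Words shadow M-LAMA at all times.} For $t_0\leq t<\tex$, round the actual control $\Lambda_m(v_t)$ to the grid. Let $X_{s,t}$ be the result of applying the rounded controls of times $s,\dots,t-1$ to $X_{t_0}$. These controls depend on the data, which is harmless because Steps 1 and 2 hold for all words. In this step, distances refer to $(\vv e,\vv r)$.

Suppose that $\|X_t-X_{s,t}\|\leq\eta$ with $t-s\in\{0,L\}$. This is true for $s=t=t_0$. The differences $\vv d_j=X_{t+j}-X_{s,t+j}$ follow the linearization along a word, with an error of at most $m^C(\|\vv d_j\|^2+\eta^2)$ per step. By \eqref{eq:jac} and induction on $j$,
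\[
\|\vv d_j\|\leq m^C\chi^j\eta+m^{C'}\eta^2\qquad(j\leq L,\ t+j\leq\tex).
\]
In particular, $\|\vv d_L\|\leq\eta/2$. Step 1 gives $\|X_{s,t+L}-X_{t,t+L}\|\leq m^C\chi^L\leq\eta/2$. The supposition therefore holds again with $(s,t)$ replaced by $(t,t+L)$.

Consequently, every step of M-LAMA from a time $t_0\leq t<\tex$ is within $m^C\eta$ of a step of a word. From now on, let $D_t=\sqrt m(v_{t+1}-\Lambda_m(v_t))$. Lemma~\ref{lem:con} gives $|D_t|\leq C\Kb$, and Lemma~\ref{lem:good}(iii) gives the bound on $\mathrm{SER}_t$. The finitely many times $t<t_0$ are covered by Lemmas~\ref{lem:good} and~\ref{lem:clt}. This proves (a).

Let $\hat G$ be the defect of step $L+1$ of the constant word. For $t_0+L\leq t,t'<\tex$, \eqref{eq:words} yields
\begin{align}
|D_t-D_{t'}|&\leq C\Kb\sum_{j=0}^L\chi^j|v_{t-j}-v_{t'-j}|+e^{-cL},\label{eq:pair}\\
|D_t-\hat G|&\leq C\Kb\Big(m^{-1/4}+\sum_{j=0}^L\chi^j|v_{t-j}-\vs|\Big).\label{eq:ref}
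\end{align}

\emph{Step 4: Removing the memory.} We show that for $3L\leq t,t'<\tex$,
\begin{equation}\label{eq:lip}
|D_t-D_{t'}|\leq C\Kb|v_t-v_{t'}|+e^{-cL},\qquad|D_t-\hat G|\leq C\Kb\big(|v_t-\vs|+m^{-1/4}\big).
\end{equation}
First let $\Lambda'(\vs)=1$. For small $\eps_0$, we have $\Lambda_m'\geq\sqrt\chi$ within $\eps_0$ of $\vs$. Put $d_j=|v_{t-j}-v_{t'-j}|$ and $\Omega=\sum_{j=0}^L\chi^jd_j$. For $1\leq j\leq L$,
\[
\sqrt\chi\,d_j\leq d_{j-1}+m^{-1/2}|D_{t-j}-D_{t'-j}|,\qquad\chi^j|D_{t-j}-D_{t'-j}|\leq C\Kb\Omega+e^{-cL},
\]
where the second bound follows from \eqref{eq:pair}. Multiply the first bound by $\chi^j$ and sum. This gives $\sqrt\chi(\Omega-d_0)\leq(\chi+o(1))\Omega+e^{-cL}$, and hence $\Omega\leq Cd_0+e^{-cL}$. Similarly, $\sqrt\chi\,|v_{s-1}-\vs|\leq|v_s-\vs|+Cm^{-1/4}$ gives
\[
|v_{t-j}-\vs|\leq C\chi^{-j/2}\big(|v_t-\vs|+m^{-1/4}\big).
\]
Substituting into \eqref{eq:pair} and \eqref{eq:ref} proves \eqref{eq:lip}.

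Now let $|\Lambda'(\vs)|<1$, so that $|\Lambda_m'|\leq\chi_2<1$ near $\vs$. By (a), $|v_s-\vs|\leq Cm^{-1/4}$ for $s\geq L$. For any lag $q$, \eqref{eq:pair} shows that $d_s=|v_{s+q}-v_s|$ satisfies
\[
d_{s+1}\leq\chi_2d_s+o(1)\sum_{j=0}^L\chi^jd_{s-j}+e^{-cL}\qquad(s\geq t_0+L).
\]
For fixed $\chi_3\in(\max(\chi,\chi_2),1)$, induction gives $d_s\leq C\chi_3^{s-t_0-L}+Ce^{-cL}$. Again \eqref{eq:lip} follows.

With the constant $C$ of \eqref{eq:lip}, define
\[
G_m(v)=\min\Big\{\inf_{3L\leq t<\tex}\big(D_t+C\Kb|v-v_t|\big),\ \hat G+C\Kb\big(|v-\vs|+m^{-1/4}\big)\Big\},
\]
and set $G_m=0$ if \eqref{eq:lip} fails. This function is $C\Kb$-Lipschitz. By \eqref{eq:lip}, $|G_m(v_t)-D_t|\leq e^{-cL}$ and $|G_m(\vs)-\hat G|\leq C\Kb m^{-1/4}$. This proves (b).

\emph{Step 5: The law of $\hat G$.} The constant word is the reference run of Appendix~\ref{app:clt}. Denote its defects by $D_t^{\mathrm{ref}}$, so that $\hat G=D^{\mathrm{ref}}_{t_0+L}$. For this single list, take $K$ constant and use $\Kb=K(t+1)$ at time $t$. Increasing $\Kb$ preserves regularity and does not increase $V$. By Lemmas~\ref{lem:good} and~\ref{lem:clt}, the probability that the list is good and $\mathcal E$ holds tends to one as $m\to\infty$ and then $K\to\infty$. On that event, the argument of Step 1 gives $V\leq C\chi^{t-t_0}$ for consecutive states. Hence
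\[
|\hat G-D_s^{\mathrm{ref}}|\leq CK\sum_{t>s}t\chi^{t-t_0}\qquad(t_0\leq s\leq t_0+L).
\]
Let $m\to\infty$, then $s\to\infty$, and then $K\to\infty$. Lemma~\ref{lem:clt} gives $\hat G\Rightarrow\mathcal N(0,\alpha^2)$, which proves (c).\qed

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
The polynomial $f_m$ has a multiple root for only finitely many values of $G_m(\vs)$. Since $\alpha>0$, we may restrict $G_m(\vs)$ to a compact set that avoids these values, at an arbitrarily small cost in probability. The estimates below are uniform on that set.

Put $x_t=v_t-\vs$ and $y_t=x_t/h_m$. The limit of $x_{t_0}$ is positive. By Theorem~\ref{thm:main}(a),
\[
x_{t+1}=x_t-\kappa x_t^k(1+O(x_t))+O(m^{-1/4}).
\]
For small $\eps_0$, this keeps $x_t$ in $[c/L,\eps_0]$ up to time $3L$, because $1/x_t$ grows by at most a constant per step. Thus $y_{3L}\to\infty$, while $3L=o(T_m)$. For $3L\leq t<\tex$, Theorem~\ref{thm:main}(b), \eqref{eq:window}, and $\beta\Psi'(\vs)=1$ give
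\begin{equation}\label{eq:euler}
T_m(y_{t+1}-y_t)=f_m(y_t)+O(|x_t||y_t|^k)+o(1+|y_t|^k).
\end{equation}
Here we used $|G_m(v_t)-G_m(\vs)|\leq h_m|y_t|\log^Cm$.

Fix a large $R$. While $|y_t|\geq R$, the right side of \eqref{eq:euler} lies between $-\frac12\kappa y_t^k$ and $-2\kappa y_t^k$. Hence $y_t$ descends to $R+o(1)$ within $CR^{1-k}T_m$ steps. The solution $Y_m$ also reaches $R$ in time $O(R^{1-k})$. On bounded sets, \eqref{eq:euler} is an Euler scheme for $Y'=f_m(Y)$ with step $1/T_m$ and vanishing error. Apply Gronwall's inequality and let $R\to\infty$. This gives $y_t-Y_m(t/T_m)\to0$, uniformly for $t/T_m$ in compact subsets of the interval of existence of $Y_m$.

If $f_m$ has a real root, its largest root is simple and $f_m'$ is negative there. By \eqref{eq:euler}, for large $m$ the sequence $y_t$ cannot leave a fixed small interval around this root once it has entered it. Thus $\tex=\infty$, and the convergence is uniform for $t\geq sT_m$. The statement on $\mathrm{SER}_t$ follows from Theorem~\ref{thm:main}(a), since $P_e$ is smooth and $m^{-1/3}\log^Cm=o(h_m)$.

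If $f_m$ has no real root, then $k$ is even and $Y_m$ reaches $-\infty$ at time $\int dy/|f_m(y)|$. After $y_t$ passes $-R$, the bound on \eqref{eq:euler} forces $x_t<-\eps_0$ within $CR^{1-k}T_m$ further steps. Letting $R\to\infty$ proves (b).\qed

\section{Proof of Lemma~\ref{lem:ex}}\label{app:ex}
\emph{Regularity.} The Jacobian $J$ is $2/\tau$ times the posterior covariance matrix, so it is symmetric and nonzero. Let $\tilde S$ have the posterior law, and put $U=(|z-\tilde S|^2-\min_s|z-s|^2)/\tau$, with the minimum over the support. Every derivative of the posterior mean in $(z,\tau)$ is a combination of joint cumulants of $\tilde S$ and $U$, with coefficients polynomial in $1/\tau$. It suffices to bound the moments of $U$ uniformly in $z$. For a finite prior, each point has posterior mass at most $Ce^{-U}$. For the square, convexity shows that the area of $\{U\leq x\}$ is at most $x^2$ times that of $\{U\leq1\}$ when $x\geq1$. Hence $\Pr(x\leq U\leq x+1)\leq(x+1)^2e^{1-x}$.

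\emph{Bolthausen's condition.} If $\tau(v)$ is a smooth optimal tuning rule, its variation does not contribute to $\Psi'$. The heat equation then gives
\begin{equation}\label{eq:heat}
\Psi'(v)=\tfrac12\Ex\tr J^2+\tfrac12\Ex\re\big[\overline{(\F-\F_0)}\,\nabla^2\F\big],
\end{equation}
where $\nabla^2$ is the Laplacian in $z$. For the matched function $\F_0$, with mean-squared error $\Psi_0$, the last term vanishes.

In case (i), $\Psi=\Psi_0+(1-\lambda)^2(\Ex|S|^2-\Psi_0)$. Therefore
\[
\rho^2=\beta\lambda^2\Psi_0'(\vs)=\frac{\lambda}{2-\lambda}\Lambda'(\vs)<1.
\]

In case (ii), take $\mathcal O=\{\pm1\pm i\}$. In each real dimension, the two posterior means are $F(x)=\lambda\tanh(px)$ with $p=2\lambda/\tau$, and $F_0(x)=\tanh(p_0x)$ with $p_0=2/v$. The mean-squared error is analytic in $(v,p,\lambda)$. For $\lambda=1$, its only minimizer over $p\in[0,\infty]$ is $p_0$, and this minimizer is nondegenerate. For $\lambda$ near one, the optimal $p$ is thus unique and analytic on the given compact interval, and $\Psi\to\Psi_0$ in $C^1$ there as $\lambda\to1$. We extend the tuning rule smoothly outside the interval.

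Optimality means that $\Ex[(F-F_0)w]=0$ for $w(x)=x/\cosh^2(px)$. For $\lambda>1$, this forces $p<p_0$, since otherwise $F>F_0$ on $x>0$. The ratio $F/F_0$ is then increasing on $x>0$, so $F-F_0$ changes sign once, from negative to positive, at some $x_0>0$. The even function $q=F''/w=-2\lambda p^2\tanh(px)/x$ is strictly increasing on $x>0$. Hence
\[
\Ex[(F-F_0)F'']=\Ex[(F-F_0)\,w\,(q-q(x_0))]>0.
\]
By \eqref{eq:heat}, $\rho^2<\Lambda'(\vs)\leq1$.

\emph{Existence of critical points.} For QPSK, $\Psi_0'$ is positive and analytic, and it tends to zero at $0$ and at $\infty$. In case (ii), take the compact interval large enough to contain the maximizers of $\Psi_0'$ and the SE sequence below in its interior. For $\lambda$ near one, $\Psi'$ has an interior maximizer $\vs$ in both cases. Put $\beta=1/\Psi'(\vs)$ and $N_0=\vs-\beta\Psi(\vs)$. For $\lambda=1$, we have $N_0=\int_0^{\vs}(1-\beta\Psi_0')\,dv>0$ at every maximizer, so $N_0>0$ for $\lambda$ near one.

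The function $\Lambda(v)-v$ is analytic, nonconstant, and nonincreasing, and its derivative vanishes at $\vs$. Thus $\vs$ is critical of odd order. Since $\Lambda$ is strictly increasing and $\Psi<\Ex|S|^2$, we have $\sigma_1^2>\vs$, and SE decreases strictly to $\vs$.

In case (i), the maximum of $\Psi'$ is global, so $\beta=\beta^{\min}$. The formula for $\Psi$ remains valid when $\lambda$ depends on $v$. A small variation of $\lambda$ can therefore add to $\Psi$ any small smooth function $\varphi$ with $\varphi(\vs)=0$. Choose $\varphi'\leq0$ with compact support and $\varphi'(v)=-\epsilon(v-\vs)^2$ near $\vs$. For small $\epsilon>0$, this makes the order three and leaves $\beta^{\min}$, $N_0$, $\rho$, and the monotone convergence of SE unchanged.\qed

\end{document}
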